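# Exactly optimal inexact forward-backward algorithms for prescribed tolerances and stepsizes up to 3/(2L)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f+g$, where $f$ is convex with $L$-Lipschitz gradient and the convex function $g$ is accessed through $N$ proximal points that are inexact in the $\varepsilon$-subdifferential sense. Fix any tolerances, any stepsize bounds not exceeding $3/(2L)$, and a bound on the initial distance to a minimizer. In infinite dimension, we determine exactly the smallest worst-case objective gap of a deterministic method. It is the value of an explicit program in $2N$ real variables and does not depend on $L$. An explicit algorithm, tuned to these data, attains it with two gradients per proximal point. One gradient is enough if the stepsizes do not exceed $1/(2L)$. The upper bounds extend the estimate of Villa, Salzo, Baldassarre and Verri, which is recovered as a special case.

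**Key words.** convex optimization, forward-backward splitting, inexact proximity operator, minimax optimality

**AMS subject classifications.** 90C25, 90C60, 65K10

## 1. Introduction

On a real Hilbert space $\mathcal H$, we want to minimize

$$F=f+g \tag{P}$$

under two standing assumptions:

H1) $g:\mathcal H\to\,]-\infty,+\infty]$ is convex, proper and lower semicontinuous;

H2) $f:\mathcal H\to\mathbb R$ is convex and has an $L$-Lipschitz gradient, with $L>0$.

Set $F_*=\inf F$. For penalties such as total variation, proximal points of $g$ come from an inner solver stopped at some tolerance $\varepsilon_k$.

Villa, Salzo, Baldassarre and Verri [21] analyzed an accelerated and inexact forward-backward algorithm (AIFB) for this situation. Their main result [21, Theorem 4.4] assumes stepsizes $\lambda_k\in[\lambda,(2-a)/L]$, with $\lambda,a>0$, and tolerances $\varepsilon_k=O(k^{-q})$, with $q>1/2$. It states that $F(x_k)\to F_*$ and that, if a minimizer exists,

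$$F(x_k)-F_*=\begin{cases}O(k^{-2})&q>3/2,\\ O(k^{-2}\log k)&q=3/2,\\ O(k^{1-2q})&1/2<q<3/2.\end{cases}\tag{1.1}$$

For FISTA [5] with stepsize $\lambda\le1/L$, started within distance $R$ of a minimizer, the estimate behind (1.1) reads

$$F(x_N)-F_*\le\frac{R^2+\sum_{k<N}t_k^2\varepsilon_k^2}{2\lambda t_{N-1}^2},\qquad t_0=1,\quad t_k=\frac{1+\sqrt{1+4t_{k-1}^2}}2.\tag{1.2}$$

This paper asks for the best estimate that any algorithm can offer in place of (1.2).

### 1.1. Main contributions

Put $\delta_k=\varepsilon_k^2/(2\lambda_k)$ and $T_k=w_0+\dots+w_{k-1}$, and define

$$V_N(R)=\min\left\{\frac{R^2/2+\sum_{k<N}b_k\delta_k}{T_N}\ :\ 0\le w_k\le b_k\le T_{k+1},\ \ w_k^2\le2\lambda_kb_k,\ \ T_N>0\right\}.\tag{1.3}$$

Our main result, Theorem 5.3, assumes that $\mathcal H$ is infinite-dimensional and that $\lambda_k\le3/(2L)$. It states that the smallest worst-case error of a deterministic method is **equal** to $V_N(R)$. The equality holds for every $N$, and neither the tolerances nor the stepsizes need be monotone.

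The optimal algorithm is tuned to $N$, $R$, $(\lambda_k)$ and $(\varepsilon_k)$. It uses two gradients per proximal point, or one if $\lambda_k\le1/(2L)$. The lower bound needs only $f=0$, so in this range the smooth term costs no additional proximal point. The lower bound also holds for randomized methods that do not evaluate $g$.

Two consequences can be compared directly with [21]. First, take a constant stepsize $\lambda\le3/(2L)$ and errors satisfying $t_k\varepsilon_k^2\le R^2/(4t_{N-1}^2)$. The optimal error is then

$$\frac{R^2/2+\sum_{k<N}t_k^2\varepsilon_k^2}{2\lambda t_{N-1}^2}.\tag{1.4}$$

Thus the first term of (1.2) can be halved, and no further gain is possible.

Second, on the whole stepsize range of [21], a restarted one-gradient scheme tuned to $q$ is minimizing for every $q>0$. If a minimizer exists, it replaces (1.1) by $O(k^{-\min\{2,\,q+1/2,\,2q\}})$.

We do not determine the exact value for stepsizes above $3/(2L)$. Nor do we determine it under a budget of one gradient per step when the stepsizes exceed $1/(2L)$. In both cases we obtain it within a factor $2/a$, provided $\lambda_k\le(2-a)/L$.

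### 1.2. Related work

Schmidt, Le Roux and Bach [19] obtain the accelerated rate under a weaker error criterion, for $q>2$. Barré, Taylor and Bach combine absolute and relative errors and recover (1.1) in [2]. In [3] they design an optimized proximal point method for relative errors. Recent work addresses convergence of the iterates [18] and the total cost of the nested loops [13].

Devolder, Glineur and Nesterov [6] showed that fast methods must accumulate oracle errors. Their intermediate gradient methods [7] balance speed against accumulation. The use of two families of weights, and the idea of optimizing them, come from [7]. Aujol and Dossal [1] obtained a similar trade-off for inexact proximal points by reducing the inertia and averaging the iterates. The exponents in Section 7 are the ones this trade-off predicts. Our contribution is the exact value, which to our knowledge was not known for absolute errors even when $f=0$.

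Without errors, exact results are available for smooth minimization [12, 8]. Jang, Das Gupta and Ryu [11] settled the composite case with unrestricted proximal stepsizes. They also proved that Güler's second proximal point method [10] is optimal, which is the case $f=0$, $\varepsilon_k=0$ of our theorem. Optimized methods for inexactly smooth functions, a different model, are studied in [22].

Our lower bound uses a resisting oracle and a maximum of affine functions, as in [16]. Matching such a construction to the multipliers of an upper bound follows the spirit of [8, 9, 11]. Corrections by a difference of gradients go back to Tseng [20], and related extragradient steps appear in [15]. Reusing the next gradient in the correction is analogous to [14].

### 1.3. Outline of the paper

Section 2 specifies the errors and the class of methods. Section 3 studies the program (1.3). Section 4 derives the algorithms, and Section 5 proves their optimality. Section 6 recovers AIFB and FISTA and gives closed forms. Section 7 treats polynomially decaying errors.

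## 2. Inexact proximal points

### 2.1. The notion of approximation

For $p\in\operatorname{dom}g$ and $\delta\ge0$, we write $\zeta\in\partial_\delta g(p)$ when

$$g(x)\ge g(p)+\langle\zeta,x-p\rangle-\delta\qquad\text{for all }x\in\mathcal H.$$

**Definition 2.1** ([21, Definition 2.1]). The notation $p\approx_\varepsilon\operatorname{prox}_{\lambda g}(z)$ means that $(z-p)/\lambda\in\partial_{\varepsilon^2/(2\lambda)}g(p)$. We call such a point $p$ *admissible*.

This condition can be certified by a duality gap of the proximal subproblem [21, Proposition 2.2].

### 2.2. Methods and their worst-case error

Fix $x_0\in\mathcal H$, $R>0$ and $N\ge1$. For $0\le k<N$, fix $\lambda_k>0$ and $\varepsilon_k\ge0$, and let $\delta_k=\varepsilon_k^2/(2\lambda_k)$.

**Definition 2.2.** An *$N$-step method* is a deterministic procedure that knows these data and $L$, makes $N$ proximal calls, and returns a point $\hat x$. In call $k$ it chooses a point $z_k$ and a stepsize $\lambda\in\,]0,\lambda_k]$, and it receives some $p_k\approx_{\varepsilon_k}\operatorname{prox}_{\lambda g}(z_k)$.

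At any stage it may also evaluate $f$, $\nabla f$ and $g$. The number of these evaluations is arbitrary but bounded in advance. Every choice may depend on all earlier answers.

The *worst-case error* of the method is the supremum of $F(\hat x)-F_*$. The supremum runs over all admissible answers and all pairs satisfying H1) and H2) for which $F$ has a minimizer within distance $R$ of $x_0$.

No linear span condition is imposed on the method.

## 3. Admissible weights

### 3.1. General framework

**Definition 3.1.** The weights $(w_k,b_k)_{0\le k<N}$ are *admissible* if, with $T_0=0$ and $T_{k+1}=T_k+w_k$,

$$0\le w_k\le b_k\le T_{k+1},\qquad w_k^2\le2\lambda_kb_k.\tag{3.1}$$

If $w_k>0$, then $\sqrt{T_{k+1}}-\sqrt{T_k}\le w_k/\sqrt{T_{k+1}}\le\sqrt{2\lambda_k}$. Therefore

$$\sqrt{T_N}\le\sum_{k<N}\sqrt{2\lambda_k},\tag{3.2}$$

and the admissible weights form a compact convex set. It contains the point $w_k=b_k=\lambda_k$. The ratio in (1.3) tends to $+\infty$ as $T_N\to0$, so its minimum is attained and is positive. We call the minimizing weights *optimal*. They do not depend on $f$ or $g$ and can be computed beforehand.

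The definition also gives

$$V_N(\theta R)\le\theta^2V_N(R)\qquad(\theta\ge1).\tag{3.3}$$

### 3.2. Construction of a dual sequence

The multipliers of (1.3) will provide the heights and slopes of a worst-case function.

**Lemma 3.2.** There are numbers $m_0\ge\dots\ge m_N=V_N(R)$ with the following property. Let $l_k=m_{k+1}-\delta_k$ and $I=\{k<N:l_k>0\}$. For $k\in I$ there are $c_k,h_k>0$ such that

$$c_k\le m_k,\qquad c_k-\lambda_kh_k^2=l_k,\qquad\sum_{k\in I}\frac{c_k^2}{h_k^2}\le R^2.\tag{3.4}$$

*Proof.* Write $V=V_N(R)$. By (1.3), the maximum of $VT_N-\sum_kb_k\delta_k$ over the admissible weights is at most $R^2/2$.

A convex program with finite value has Kuhn–Tucker multipliers if some feasible point satisfies all its nonaffine constraints strictly [17, Theorem 28.2]. Here $w_k=b_k=\lambda_k$ is such a point. Let $\mu_k\ge0$ be the multiplier of the constraint $b_k\le T_{k+1}$, and set $m_k=V+\sum_{j=k}^{N-1}\mu_j$. Exchanging the order of summation gives

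$$VT_N-\sum_kb_k\delta_k+\sum_k\mu_k(T_{k+1}-b_k)=\sum_k\big(m_kw_k-(m_k-l_k)b_k\big).\tag{3.5}$$

The other terms of the Lagrangian are nonnegative whenever the corresponding constraints hold. Hence

$$\sum_k\big(m_kw_k-(m_k-l_k)b_k\big)\le\frac{R^2}2\quad\text{whenever }0\le w_k\le b_k,\ w_k^2\le2\lambda_kb_k\text{ for all }k.\tag{3.6}$$

Since $m_k>0$ and $w_k$ is unbounded in (3.6), we must have $m_k>l_k$.

For $k\in I$ set

$$c_k=\min\{m_k,2l_k\}>l_k,\qquad h_k=\sqrt{(c_k-l_k)/\lambda_k}.$$

The first two relations in (3.4) hold. For the third, apply (3.6) with $w_k=b_k=0$ for $k\notin I$ and with

$$w_k=\frac{\lambda_kc_k}{c_k-l_k},\qquad b_k=\frac{w_k^2}{2\lambda_k}\qquad(k\in I).$$

This choice is allowed because $c_k\le2l_k$ gives $w_k\ge2\lambda_k$, and hence $b_k\ge w_k$.

If $c_k=m_k$, the $k$th term of (3.6) equals $c_kw_k/2$. If $c_k=2l_k$, then $w_k=b_k=2\lambda_k$, and the term equals $l_kw_k=c_kw_k/2$ again. Since $c_kw_k=c_k^2/h_k^2$, the third relation follows. □

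## 4. Derivation of the general algorithm

In this section $T_0\ge0$, and

$$T_{k+1}=T_k+w_k,\qquad0<w_k\le b_k\le T_{k+1},\qquad\sigma_k=\lambda_kb_k.$$

Terms with a zero coefficient are omitted. We require $x_0\in\operatorname{dom}g$ only when $T_0>0$.

All our algorithms share one backward step. Given $x_k,\nu_k,u_k\in\mathcal H$, it computes

$$\left|\begin{aligned}
s_k&=x_k+\frac{w_k}{b_k}(\nu_k-x_k),\\
p_k&\approx_{\varepsilon_k}\operatorname{prox}_{\lambda_kg}(s_k-\lambda_ku_k),\qquad\xi_k=\frac{s_k-p_k}{\lambda_k},\\
x_{k+1}&=x_k+\frac{b_k}{T_{k+1}}(p_k-x_k).
\end{aligned}\right.\tag{4.1}$$

Substitution shows that

$$T_{k+1}x_{k+1}-T_kx_k=b_kp_k-(b_k-w_k)x_k=w_k\nu_k-\sigma_k\xi_k.\tag{4.2}$$

**Lemma 4.1.** For every $z\in\operatorname{dom}g$,

$$T_{k+1}g(x_{k+1})\le T_kg(x_k)+w_kg(z)+\langle\xi_k-u_k,\,w_k(\nu_k-z)-\sigma_k\xi_k\rangle+b_k\delta_k.$$

*Proof.* By Definition 2.1, $\xi_k-u_k\in\partial_{\delta_k}g(p_k)$. Use this at $x_k$ with weight $b_k-w_k$ and at $z$ with weight $w_k$. By (4.2),

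$$b_kg(p_k)\le(b_k-w_k)g(x_k)+w_kg(z)+\langle\xi_k-u_k,\,w_k(\nu_k-z)-\sigma_k\xi_k\rangle+b_k\delta_k.$$

Convexity gives $T_{k+1}g(x_{k+1})\le(T_{k+1}-b_k)g(x_k)+b_kg(p_k)$, and the claim follows. □

**Lemma 4.2.** For $x,y,z\in\mathcal H$ and $S,w\ge0$,

$$\begin{aligned}(S+w)f(y)\le{}&Sf(x)+wf(z)+\langle\nabla f(y),(S+w)y-Sx-wz\rangle\\&-\frac S{2L}\|\nabla f(y)-\nabla f(x)\|^2-\frac w{2L}\|\nabla f(y)-\nabla f(z)\|^2.\end{aligned}$$

*Proof.* Under H2), for all $v$ and $y$ one has [4, Theorem 18.15]

$$f(v)\ge f(y)+\langle\nabla f(y),v-y\rangle+\frac1{2L}\|\nabla f(v)-\nabla f(y)\|^2.$$

Add the cases $v=x$ and $v=z$ with weights $S$ and $w$. □

We now define the general algorithm. Choose $\rho\in\{0,1/2\}$, set $\nu_0=x_0$, and iterate

$$\left|\begin{aligned}
&y_k=\frac{T_kx_k+(1-\rho)w_k\nu_k}{T_k+(1-\rho)w_k},\qquad u_k=\nabla f(y_k),\\
&\text{compute }x_{k+1}\text{ and }\xi_k\text{ by (4.1)},\\
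&\nu_{k+1}=\nu_k-w_k\big(\xi_k+\rho(\nabla f(x_{k+1})-u_k)\big).
\end{aligned}\right.\tag{A}$$

Computing $x_N$ takes $N$ gradients if $\rho=0$, and $2N-1$ gradients if $\rho=1/2$.

**Proposition 4.3.** Suppose that one of the following holds:

(i) $\rho=1/2$, and $\lambda_kL\le3/2$ and $w_k^2\le2\lambda_kb_k$ for all $k$;

(ii) $\rho=0$, and $w_k^2\le(2-\lambda_kL)\lambda_kb_k$ for all $k$.

Then algorithm (A) satisfies, for every $z\in\operatorname{dom}g$,

$$T_N\big(F(x_N)-F(z)\big)\le T_0\big(F(x_0)-F(z)\big)+\frac12\|x_0-z\|^2+\sum_{k<N}b_k\delta_k.\tag{4.3}$$

*Proof.* The algorithm commutes with translations, so we may assume $z=0$. Let $B_k=T_k+(1-\rho)w_k$ and $d_k=\nabla f(x_{k+1})-u_k$. By (4.2),

$$B_ky_k-T_kx_k=(1-\rho)w_k\nu_k,\qquad T_{k+1}x_{k+1}-B_ky_k=\rho w_k\nu_k-\sigma_k\xi_k.$$

Apply Lemma 4.2 twice, with

$$(x,y,S,w)=(x_k,y_k,T_k,(1-\rho)w_k)\quad\text{and}\quad(x,y,S,w)=(y_k,x_{k+1},B_k,\rho w_k).$$

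Add the two inequalities, drop the nonpositive term containing $\nabla f(x_k)$, and use

$$(1-\rho)\|u_k-\nabla f(0)\|^2+\rho\|u_k+d_k-\nabla f(0)\|^2\ge\rho(1-\rho)\|d_k\|^2.$$

The result is $T_{k+1}f(x_{k+1})\le T_kf(x_k)+w_kf(0)+\Pi_k$, where

$$\Pi_k=(1-\rho)w_k\langle u_k,\nu_k\rangle+\langle u_k+d_k,\rho w_k\nu_k-\sigma_k\xi_k\rangle-\frac{T_{k+1}-\rho^2w_k}{2L}\|d_k\|^2.\tag{4.4}$$

When the inner product of Lemma 4.1 is added to $\Pi_k$, the terms in $u_k$ cancel. Since $\nu_{k+1}=\nu_k-w_k(\xi_k+\rho d_k)$, we obtain

$$\Pi_k+\langle\xi_k-u_k,w_k\nu_k-\sigma_k\xi_k\rangle=\frac12\|\nu_k\|^2-\frac12\|\nu_{k+1}\|^2+Q_k,\tag{4.5}$$

with

$$Q_k=\frac{w_k^2}2\|\xi_k+\rho d_k\|^2-\sigma_k\langle\xi_k+d_k,\xi_k\rangle-\frac{T_{k+1}-\rho^2w_k}{2L}\|d_k\|^2.$$

Summation over $k$ yields (4.3) once we show that $Q_k\le0$.

In case (i), the identity $\langle\xi+d,\xi\rangle=\|\xi+d/2\|^2-\|d\|^2/4$ gives

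$$Q_k=-\Big(\sigma_k-\frac{w_k^2}2\Big)\Big\|\xi_k+\frac{d_k}2\Big\|^2-\frac{4T_k+3w_k-2L\sigma_k}{8L}\|d_k\|^2.\tag{4.6}$$

Both terms are nonpositive, because $w_k^2\le2\sigma_k$ and $2L\sigma_k\le3b_k\le3T_k+3w_k$.

In case (ii), maximize over $d_k$ and use $\sigma_k\le\lambda_kT_{k+1}$:

$$Q_k\le\frac12\Big(w_k^2-2\sigma_k+\frac{L\sigma_k^2}{T_{k+1}}\Big)\|\xi_k\|^2\le\frac12\big(w_k^2-(2-\lambda_kL)\sigma_k\big)\|\xi_k\|^2\le0.\qquad\square$$

**Saving one gradient.** For shorter steps, the correction of $\nu$ can wait for the gradient of the next iteration. Let $T_0=0$, $\tilde\nu_0=x_0$ and $w_{-1}=0$, and iterate

$$\left|\begin{aligned}
&y_k=\frac{T_kx_k+w_k\tilde\nu_k/2}{T_k+w_k/2},\qquad u_k=\nabla f(y_k),\\
&\nu_k=\tilde\nu_k-\frac{w_{k-1}}2(u_k-u_{k-1}),\\
&\text{compute }x_{k+1}\text{ and }\xi_k\text{ by (4.1)},\\
&\tilde\nu_{k+1}=\nu_k-w_k\xi_k.
\end{aligned}\right.\tag{B}$$

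**Proposition 4.4.** If $\lambda_kL\le1/2$ and $w_k^2\le2\lambda_kb_k$ for all $k$, then algorithm (B) satisfies (4.3) with $T_0=0$.

*Proof.* Again take $z=0$. For the analysis only, put $w_N=0$, $y_N=x_N$ and $u_N=\nabla f(x_N)$, and define $\nu_N$ by the second line of (B). Let

$$B_k=T_k+\frac{w_k}2,\qquad d_k=u_{k+1}-u_k,\qquad r_k=\frac{w_{k-1}w_k}4d_{k-1}.$$

Quantities with index $-1$ are taken to be zero. Then $r_0=r_N=0$, and

$$\nu_{k+1}=\nu_k-w_k\Big(\xi_k+\frac{d_k}2\Big),\qquad B_ky_k=T_kx_k+\frac{w_k}2\nu_k+r_k.$$

Together with (4.2), this gives, for $0\le k\le N$,

$$B_ky_k-B_{k-1}y_{k-1}=\frac{w_k}2\nu_k+\Big(\frac{w_{k-1}}2\nu_{k-1}-\sigma_{k-1}\xi_{k-1}\Big)+r_k-r_{k-1}.$$

Apply Lemma 4.2 with $(x,y,S,w)=(y_{k-1},y_k,B_{k-1},(w_{k-1}+w_k)/2)$ and sum over $0\le k\le N$. We use

$$\|u_k-\nabla f(0)\|^2+\|u_{k+1}-\nabla f(0)\|^2\ge\frac12\|d_k\|^2,\qquad\sum_{k=0}^N\langle u_k,r_k-r_{k-1}\rangle=-\sum_{k<N}\langle d_k,r_k\rangle.$$

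With $\Pi_k$ given by (4.4) for $\rho=1/2$, the sum becomes

$$T_Nf(x_N)\le T_Nf(0)+\sum_{k<N}\Pi_k-\sum_{k<N}\langle d_k,r_k\rangle.$$

Lemma 4.1 and the identities (4.5) and (4.6) apply unchanged. The additional term satisfies

$$-\sum_{k<N}\langle d_k,r_k\rangle\le\frac18\sum_{k<N}w_k(w_{k-1}+w_{k+1})\|d_k\|^2.$$

By (4.6), it therefore suffices to prove

$$2L\sigma_k+Lw_kw_{k+1}+Lw_{k-1}w_k\le4T_k+3w_k.\tag{4.7}$$

The hypotheses give $Lw_k^2\le2L\sigma_k\le T_{k+1}=T_k+w_k$. Likewise $Lw_{k+1}^2\le T_{k+1}+w_{k+1}$, so that $w_{k+1}\le1/L+\sqrt{T_{k+1}/L}$. It follows that

$$Lw_kw_{k+1}\le w_k+T_{k+1}=T_k+2w_k,\qquad Lw_{k-1}w_k\le w_{k-1}+T_k\le2T_k.$$

Adding the three bounds proves (4.7). □

## 5. Optimality of the algorithm

The lower bound needs no restriction on the stepsizes.

**Proposition 5.1.** If $\mathcal H$ is infinite-dimensional, every $N$-step method has worst-case error at least $V_N(R)$. This remains true when only $f=0$ and polyhedral functions $g$ are allowed.

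*Proof.* Assume $x_0=0$ and fix $0<R'<R$. Take the numbers given by Lemma 3.2 for the radius $R'$. Put

$$J=I\cup\{N\},\qquad c_N=m_N=V_N(R'),\qquad h_N=\frac{c_N}{\sqrt{R^2-R'^2}}.$$

For orthonormal vectors $e_0,\dots,e_N$, chosen below, define

$$\ell_j(x)=c_j+h_j\langle x,e_j\rangle\quad(j\in J),\qquad g_k=\max\big(\{0\}\cup\{\ell_j:j\in J,\ j\le k\}\big).$$

Let $f=0$ and $g=g_N$. The function $g$ is nonnegative and vanishes at

$$x_*=-\sum_{j\in J}\frac{c_j}{h_j}e_j.$$

Thus $F_*=0$, and $\|x_*\|\le R$ by (3.4).

*The answers.* Denote the output of the method by $z_N$. When $z_k$ is submitted, choose a unit vector $e_k$ orthogonal to $e_0,\dots,e_{k-1}$, to $z_0,\dots,z_k$, and to every point where $g$ has been evaluated so far. If $k<N$ and the requested stepsize is $\lambda\le\lambda_k$, answer with

$$p_k=\operatorname{prox}_{\lambda g_k}(z_k).$$

If $g(x)$ is requested when exactly $e_0,\dots,e_{k-1}$ have been chosen, answer with

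$$\max\Big\{g_{k-1}(x),\ \max_{j\in J,\,j\ge k}c_j\Big\}.$$

This equals $g(x)$, since all later vectors $e_j$ are orthogonal to $x$. Every answer uses only vectors that have already been chosen.

*Admissibility.* The vector $\zeta_k=(z_k-p_k)/\lambda$ belongs to $\partial g_k(p_k)$. It is therefore a convex combination of $0$ and the vectors $h_je_j$ with $j\in J$, $j\le k$. If $k\in I$, then

$$g_k(p_k)\ge\ell_k(p_k)=c_k-\lambda h_k\langle\zeta_k,e_k\rangle\ge c_k-\lambda_kh_k^2=l_k.\tag{5.1}$$

If $k\notin I$, then $g_k(p_k)\ge0\ge l_k$ as well.

For $j\in J$ with $j>k$, we have $\langle p_k,e_j\rangle=\langle z_k,e_j\rangle=0$, and so

$$\ell_j(p_k)=c_j\le m_j\le m_{k+1}=l_k+\delta_k.\tag{5.2}$$

Hence $g(p_k)\le g_k(p_k)+\delta_k$. For every $x$ it follows that

$$g(x)\ge g_k(x)\ge g_k(p_k)+\langle\zeta_k,x-p_k\rangle\ge g(p_k)+\langle\zeta_k,x-p_k\rangle-\delta_k.$$

Since $\delta_k\le\varepsilon_k^2/(2\lambda)$, the answer $p_k$ is admissible for $g$.

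*The output.* We have $g(z_N)\ge\ell_N(z_N)=V_N(R')$. By (3.3), this is at least $(R'/R)^2V_N(R)$. Let $R'\uparrow R$. □

The proof also works in any dimension at least $2N+M+2$, where $M$ bounds the number of evaluations of $g$.

A *randomized* method receives a random seed, and its choices are measurable functions of the seed and the earlier answers. Its error is the expected gap. The problem and the rule producing the answers are fixed before the seed is drawn.

**Proposition 5.2.** If $\mathcal H$ is infinite-dimensional, the lower bound $V_N(R)$ also holds for randomized methods that do not evaluate $g$.

*Proof.* Keep the preceding notation. Fix a small $\kappa>0$, let $\eta=\kappa/(2\max_{j\in J}h_j)$, and replace each $\ell_j$ by $\ell_j-j\kappa$. The point $x_*$ is still a minimizer, with value $0$.

Consider the run in which call $k$ is always answered by $\operatorname{prox}_{\lambda g_k}(z_k)$. In this run, $z_0,\dots,z_k$ depend only on the seed and on $e_0,\dots,e_{k-1}$. For each seed, their inner products with the elements of a fixed orthonormal sequence tend to zero. We can therefore choose $e_0,\dots,e_N$ successively, as distinct elements of that sequence, so that

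$$\mathbb P\Big(\max_{i\le k}|\langle z_i,e_k\rangle|>\eta\Big)\le\kappa\qquad(0\le k\le N).$$

Outside an event of probability at most $(N+1)\kappa$, the estimates (5.1) and (5.2) become

$$g_k(p_k)\ge l_k-k\kappa-\frac\kappa2,\qquad\ell_j(p_k)\le l_k+\delta_k-(k+1)\kappa+\frac\kappa2\quad(j>k).$$

All answers are then admissible, and $g(z_N)\ge V_N(R')-(N+1)\kappa$.

Let the actual rule return $\operatorname{prox}_{\lambda g_k}(z_k)$ when this point is admissible, and the exact proximal point of $g$ otherwise. The two runs agree outside the exceptional event. Since $g\ge0$,

$$\mathbb E\,g(z_N)\ge\big(1-(N+1)\kappa\big)\big(V_N(R')-(N+1)\kappa\big).$$

Let $\kappa\downarrow0$ and $R'\uparrow R$. □

We can now state the main result.

**Theorem 5.3.** Let $\mathcal H$ be infinite-dimensional, and let $N\ge1$, $R>0$, $\lambda_k>0$ and $\varepsilon_k\ge0$ be given.

1. If $\lambda_k\le3/(2L)$ for all $k$, the smallest worst-case error of an $N$-step method equals $V_N(R)$. Algorithm (A), with $\rho=1/2$, $T_0=0$ and optimal weights, attains it with at most $2N-1$ gradients.
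2. If $\lambda_k\le1/(2L)$ for all $k$, algorithm (B) with optimal weights attains the same value with at most $N$ gradients.
3. If $\lambda_k\le(2-a)/L$ for all $k$, with $0<a<2$, then algorithm (A) with $\rho=0$ and suitable weights has worst-case error at most $(2/a)V_N(R)$. It uses at most $N$ gradients. No $N$-step method has worst-case error below $V_N(R)$.

Calls with $w_k=0$ are ignored. The algorithms use no function values, and their upper bounds hold in every Hilbert space.

*Proof.* The lower bounds are Proposition 5.1.

Take optimal weights. Where $w_k=0$, we may set $b_k=0$ and delete the index $k$. The remaining weights are positive and satisfy (3.1) for the remaining stepsizes. Let $z$ be a minimizer with $\|x_0-z\|\le R$. Propositions 4.3(i) and 4.4 give $F(x_N)-F_*\le V_N(R)$ in cases 1 and 2, respectively.

For case 3, multiply all the weights by $a/2$. The new weights satisfy

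$$w_k^2\le a\lambda_kb_k\le(2-\lambda_kL)\lambda_kb_k,$$

so Proposition 4.3(ii) applies. The scaling multiplies $R^2/(2T_N)$ by $2/a$ and leaves $\sum_kb_k\delta_k/T_N$ unchanged. □

**Remark 1.** One first-order evaluation of $f$ per step cannot suffice on the whole range of case 1. By [8], a deterministic method making $N$ such evaluations has worst-case error at least $(1+o(1))LR^2/N^2$ in high dimension, already for $g=0$. For zero errors and a constant stepsize, Corollary 6.1 below gives $V_N(R)\le R^2/(\lambda N^2)$. This is smaller when $\lambda L>1$ and $N$ is large.

## 6. Recovering AIFB and FISTA

In algorithm (A), choose $\rho=0$, $T_0>0$ and $b_k=T_{k+1}$. Set $A_k=1/T_k$ and $\alpha_k=w_k/T_{k+1}$. Then

$$s_k=y_k=(1-\alpha_k)x_k+\alpha_k\nu_k,\qquad x_{k+1}=p_k,\qquad\nu_{k+1}=\nu_k-\frac{\alpha_k}{A_{k+1}\lambda_k}(y_k-x_{k+1}).$$

This is AIFB. Condition (ii) of Proposition 4.3 becomes $\alpha_k^2/(A_{k+1}\lambda_k)\le2-\lambda_kL$, and (4.3) becomes the estimate from which [21] derives (1.1). Taking instead $T_0=0$, $\lambda_k=\lambda\le1/L$ and $w_k=\lambda t_k$ gives FISTA and (1.2).

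The choice $b_k=T_{k+1}$ is optimal when the errors are small, provided that $w_k$ is as large as (3.1) permits.

**Corollary 6.1.** Let $\bar T_0=0$, and define $\bar w_k>0$ by $\bar w_k^2=2\lambda_k\bar T_{k+1}$, where $\bar T_{k+1}=\bar T_k+\bar w_k$. Put

$$\bar V=\frac{R^2/2+\sum_{k<N}\bar T_{k+1}\delta_k}{\bar T_N}.$$

If $\bar w_k\delta_k\le\lambda_k\bar V$ for all $k<N$, then $V_N(R)=\bar V$.

*Proof.* The weights $(\bar w_k,\bar T_{k+1})$ are admissible, and $\bar w_k\ge2\lambda_k$. Define

$$m_N=\bar V,\qquad m_k=\frac{m_{k+1}-\delta_k}{1-\lambda_k/\bar w_k}.$$

The hypothesis and backward induction give $m_k\ge m_{k+1}\ge\bar V$. Thus $\mu_k=m_k-m_{k+1}\ge0$, and $\delta_k+\mu_k=\lambda_km_k/\bar w_k$.

For any admissible weights, the identity (3.5) with $\bar V$ in place of $V$ yields

$$\bar VT_N-\sum_kb_k\delta_k\le\sum_km_k\Big(w_k-\frac{\lambda_kb_k}{\bar w_k}\Big)\le\sum_km_k\Big(w_k-\frac{w_k^2}{2\bar w_k}\Big)\le\frac12\sum_km_k\bar w_k.$$

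Equality holds throughout at $(\bar w_k,\bar T_{k+1})$, where the left side is $R^2/2$. The left side is therefore at most $R^2/2$ for all admissible weights, which proves $V_N(R)=\bar V$. □

These weights do not depend on $N$, $R$ or the tolerances. For $\lambda_k=\lambda$ they are $\bar w_k=2\lambda t_k$ and $\bar T_{k+1}=2\lambda t_k^2$, so $\bar V$ equals (1.4). The hypothesis becomes $t_k\varepsilon_k^2\le\lambda\bar V$, and it follows from the condition stated before (1.4).

Large errors lead to the opposite choice, $b_k=w_k$.

**Corollary 6.2.** If $\lambda_k=\lambda$ and $\varepsilon_k=\varepsilon$, with $\varepsilon^2\ge R^2/(2N)$, then

$$V_N(R)=\frac{R^2}{4\lambda N}+\frac{\varepsilon^2}{2\lambda}.$$

*Proof.* Call the right side $V$. It is the value of the ratio in (1.3) at $w_k=b_k=2\lambda$. With $\delta=\varepsilon^2/(2\lambda)$, the hypothesis gives $V=(1+\theta)\delta$ for some $\theta\in\,]0,1]$.

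Admissible weights satisfy $b_k\ge w_k$ and $b_k\ge w_k^2/(2\lambda)\ge2w_k-2\lambda$. Hence $b_k\ge(1+\theta)w_k-2\lambda\theta$. Summing gives

$$VT_N-\delta\sum_kb_k\le2\lambda N\theta\delta=\frac{R^2}2.\qquad\square$$

## 7. Convergence rates

We return to the setting of (1.1), in which neither a horizon nor a radius is known.

**Corollary 7.1.** Let $\lambda_k\in[\lambda,(2-a)/L]$, with $\lambda,a>0$, and let $\varepsilon_k=O(k^{-q})$, with $q>0$. There is a restarted form of (A), with $\rho=0$ and weights depending only on $\lambda$, $a$ and $q$, whose output $\hat x_k$ after $k$ calls satisfies $F(\hat x_k)\to F_*$. If a minimizer exists, then

$$F(\hat x_k)-F_*=\begin{cases}O(k^{-2})&q\ge3/2,\\ O(k^{-q-1/2})&1/2\le q<3/2,\\ O(k^{-2q})&0<q<1/2.\end{cases}$$

For $\varepsilon_k=(k+1)^{-q}$, fixed $R$ and infinite-dimensional $\mathcal H$, these orders cannot be improved in the worst-case sense of Definition 2.2.

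*Proof.* Divide the calls into consecutive blocks of lengths $n=1,2,4,\dots$, and start each block from $x_0$ with $T_0=0$. In a block of length $n$, set $\gamma=\min\{1,n^{q-3/2}\}$ and use

$$w_i=\frac{a\lambda\gamma(i+1)}2,\qquad b_i=\max\Big\{w_i,\frac{w_i^2}{a\lambda}\Big\}\qquad(0\le i<n).$$

Then $T_{i+1}=a\lambda\gamma(i+1)(i+2)/4\ge b_i$, and Proposition 4.3(ii) applies. Moreover $b_i\le(1+\gamma n)w_i$, and every $\delta_k$ in the block is $O(n^{-2q})$. The output $x$ of the block therefore satisfies

$$F(x)-F(z)\le\frac{2\|x_0-z\|^2}{a\lambda\gamma n^2}+O\big((1+\gamma n)n^{-2q}\big)\qquad(z\in\operatorname{dom}g).$$

For each fixed $z$, the right side is $O(n^{-\min\{2,\,q+1/2,\,2q\}})$.

Let $\hat x_k$ be the output of the last completed block, whose length exceeds $k/4$. Taking the upper limit and then the infimum over $z$ shows that $F(\hat x_k)\to F_*$. Taking for $z$ a minimizer gives the rates.

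For optimality, let $S_N=\sum_{k<N}\lambda_k^2/\varepsilon_k^2$. By the Cauchy–Schwarz inequality, admissible weights satisfy

$$\sum_kb_k\delta_k\ge\sum_k\frac{w_k^2\varepsilon_k^2}{4\lambda_k^2}\ge\frac{T_N^2}{4S_N}.$$

Combining this with (3.2) and $b_k\ge w_k$, we obtain

$$V_N(R)\ge\max\left\{\frac{R^2}{4\big(\sum_{k<N}\sqrt{\lambda_k}\big)^2},\ \frac R{\sqrt{2S_N}},\ \min_{k<N}\delta_k\right\}.$$

The three terms have orders $N^{-2}$, $N^{-q-1/2}$ and $N^{-2q}$. Proposition 5.1 completes the proof. □
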